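# Sufficient Predictors Closest to Separation: Four Outputs for Two Groups, Exponentially Many in General

Claude

*Autonomous unpublished manuscript*

## Abstract

When base rates differ, an imperfect predictor cannot satisfy both sufficiency and separation. Starting from finite group-calibrated scores, Benger and Ligett (2026) find the *binary* sufficient classifier that deviates least from separation in total variation. We ask what changes when the predictor may have any number of outputs, and solve this problem exactly. For two groups, four outputs are always enough and sometimes necessary. An optimum is a classifier with one abstention symbol per group. It equalizes the true positive rate, the true negative rate and both predictive values, and it is given by a linear program in four variables. We bound the cost of insisting on two outputs sharply: it is of second order for small deviations, but an unbounded factor in general. When sufficiency is relaxed, the entire tradeoff between the two deviations and expected loss is described exactly by a second-order cone program. Finally, for $g$ groups, the problem under exact sufficiency remains a linear program of polynomial size, but the worst-case number of outputs needed is $2^{\Theta(g)}$.

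## 1. Introduction and Related Work

A risk score is usually converted into something coarser before it is used, such as a decision, a grade, or a referral for review. Two fairness requirements are commonly placed on the result $R$, in terms of a target $Y$ and a protected attribute $A$. *Sufficiency* asks that each output carry the same information about $Y$ in every group. *Separation*, or equalized odds (Hardt et al., 2016), asks that people with the same $Y$ receive the same distribution of outputs in every group. With unequal base rates, only perfect prediction meets both (Chouldechova, 2017; Kleinberg et al., 2017).

One response is to impose sufficiency and come as close as possible to separation. Benger and Ligett (2026) do this for binary classifiers. They describe the attainable pairs of positive predictive value (PPV) and false omission rate (FOR), and minimize a deviation $\Delta_{\rm sep}$ along the boundary of this nonconvex region. However, neither sufficiency nor $\Delta_{\rm sep}$ requires a binary output. Can additional outputs bring a sufficient predictor closer to separation, and how many are needed?

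The closest earlier work is Benger and Ligett (2025). They introduce divergence-based deviations from both criteria for general representations, prove that the Pareto frontier is convex when the features determine the group, and illustrate the achievable region by simulation. We know of no exact algorithm for this frontier, even at its sufficient endpoint.

Other work restricts the outputs or studies different criteria. Baumann et al. (2022) and Gultchin et al. (2022) consider binary decisions under exact and approximate sufficiency. Canetti et al. (2019) use abstention to equalize predictive values and error rates conditional on a decision being made. Pleiss et al. (2017) and Elzayn and Goldin (2026) relate calibration to differences in class-conditional *mean* scores. Kozdoba et al. (2024) and Xu (2026) study the tradeoff of utility with statistical parity and with separation, respectively.

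**Our contributions.** We optimize over all finite output alphabets.

- For two groups, every sufficient predictor can be replaced by a four-output predictor with the same deviation. This reduces the problem to a linear program in four variables (Section 3).
- We give a sharp comparison with the binary classifiers of Benger and Ligett (2026), and show that three outputs can be too few (Section 4).
- For two groups, we compute the whole total variation frontier between sufficiency and separation, also under a constraint on loss (Section 5).
- For $g$ groups, we give a polynomial-size linear program, and show that the worst-case number of outputs needed lies between $2^{g-3}$ and $g\,3^{g-1}$ (Section 6).

Our reductions split outputs and then merge the pieces. The idea of splitting a posterior into the vertices of a cell on which total variation is linear is taken from Rassouli and Gündüz (2020), who use it for privacy. The additional difficulty here is that merging generally destroys sufficiency, and that the deviation from sufficiency is neither convex nor concave.

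## 2. Preliminaries

Let $Y\in\{0,1\}$, and let $A$ take $g$ values. Write $P_{ay}:=P(A=a,Y=y)$, assumed positive, and set
$$\pi^a:=P(Y=1\mid A=a),\qquad \alpha_y(a):=P(A=a\mid Y=y).$$
The score $S$ is finite-valued and group-calibrated, meaning that $P(Y=1\mid S,A)=S$. We call $s$ a *score of group $a$* if $P(A=a,S=s)>0$, and let $m$ be the number of such pairs $(a,s)$.

**Definition 2.1 (Predictor).** A *predictor* is a finite-valued randomized function $R=R(S,A)$. It is *sufficient* if $Y$ and $A$ are independent given $R$.

This covers predictors built from $A$ and any finite feature vector $X$, by taking $S=P(Y=1\mid X,A)$.

**Definition 2.2 (Deviations).** Following Benger and Ligett (2025), let
$$\Delta_{\rm sep}(R):=\mathbb E_{A,Y}\operatorname{TV}\big(P(R|A,Y),P(R|Y)\big),\qquad
\Delta_{\rm suf}(R):=\mathbb E_{A,R}\operatorname{TV}\big(P(Y|A,R),P(Y|R)\big).$$

The *table* of an output $r$ is the $g\times2$ matrix $M^r_{ay}:=P(R=r,A=a,Y=y)$. We write $M_a$ for row $a$, $M_{\cdot y}$ for the sum of column $y$, and $|M|$ for the sum of all entries. The *posterior* of a nonzero row is $M_{a1}/|M_a|$. Put $v(s)=(v_0(s),v_1(s)):=(1-s,s)$. A family of tables comes from a predictor exactly when there are $\xi^r_{a,s}\ge0$ with
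$$M^r_a=\sum_s\xi^r_{a,s}\,v(s),\qquad \sum_r\xi^r_{a,s}=P(A=a,S=s).\tag{1}$$
The deviation from separation is a sum over tables:
$$\Delta_{\rm sep}(R)=\sum_r\sigma(M^r),\qquad \sigma(M):=\tfrac12\sum_{a,y}\big|M_{ay}-\alpha_y(a)M_{\cdot y}\big|.\tag{2}$$
Merging outputs adds their tables, so it never increases $\Delta_{\rm sep}$.

A predictor is sufficient exactly when each table has rank at most one. Then $M_a=\mu f(a)v(\rho)$, where $\mu$ is the output's probability, $\rho=P(Y=1\mid R=r)$ is its *posterior*, and $f(a)=P(A=a\mid R=r)$ is its *composition*. In this case
$$\sigma(M)=\mu\big[\rho\operatorname{TV}(f,\alpha_1)+(1-\rho)\operatorname{TV}(f,\alpha_0)\big].\tag{3}$$
Two kinds of merging therefore preserve sufficiency: merging outputs with the same posterior, and merging outputs with the same composition.

Regarding $\rho$ and $f$ as functions of a sufficient $R$, we also have
$$\mathbb E\big[\rho\,(f(a)-\alpha_1(a))\big]=0,\qquad \mathbb E\big[(1-\rho)(f(a)-\alpha_0(a))\big]=0,\qquad \mathbb E[S\mid R,A]=\rho.\tag{4}$$

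**Lemma 2.3 (Splitting).** *Let $M=\sum_jM^j$ be the table of an output, with all $M^j\ge0$. Suppose that for each group $a$, one of the following holds:*

*(i) every $M^j_a$ is a multiple of $M_a$;*

*(ii) the posteriors of the nonzero rows $M^j_a$ lie in an interval $[s,s']$ whose interior contains no score of group $a$.*

*Then the output can be split into outputs with tables $M^j$.*

*Proof.* We treat each group separately. In case (i), randomize independently of $S$.

In case (ii), if the posterior of $M_a$ is $s$ or $s'$, then (i) holds. Otherwise write $M_a=u+u'$, where $u$ is contributed by scores at most $s$, and $u'$ by scores at least $s'$. These vectors are nonzero and linearly independent, and the cone they generate contains $v(s)$ and $v(s')$. Hence $M^j_a=\lambda_ju+\nu_ju'$ with $\lambda_j,\nu_j\ge0$, and independence gives $\sum_j\lambda_j=\sum_j\nu_j=1$. Send low scores to output $j$ with probability $\lambda_j$, and high scores with probability $\nu_j$. ∎

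## 3. Four Outputs for Two Groups

In Sections 3–5, let $A\in\{0,1\}$ and $\pi^0<\pi^1$. We abbreviate $f(1)$ by $f$ and $\alpha_y(1)$ by $\alpha_y$, so that $\alpha_0<\alpha_1$. The odds ratio of the base rates is
$$\theta:=\frac{P_{00}P_{11}}{P_{01}P_{10}}>1.$$

The *rates* of a table are $t_{ay}:=M_{ay}/P_{ay}$, and we put $b_y(M):=t_{1y}-t_{0y}$. Then $\sigma(M)=\frac12\sum_y\beta_y|b_y(M)|$, where $\beta_y:=2P_{0y}P_{1y}/P(Y=y)$. Thus
$$\Delta_{\rm sep}=\beta_0\delta_0+\beta_1\delta_1,\qquad \delta_y(R):=\tfrac12\sum_r|b_y(M^r)|.\tag{5}$$
The *gap* $\delta_y$ is the total variation distance between the two groups' output distributions given $Y=y$. In terms of rates, sufficiency says that every output satisfies
$$\theta\,t_{00}t_{11}=t_{01}t_{10}.\tag{6}$$

### 3.1. Canonical Predictors

**Definition 3.1.** A sufficient predictor is *canonical* if its outputs are among $\bot_0,\mathtt 0,\mathtt 1,\bot_1$, with compositions $0,\alpha_0,\alpha_1,1$, respectively.

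Thus the people who receive prediction $y$ have the same group composition as those whose outcome is $y$. The symbol $\bot_a$ is an abstention used only in group $a$.

**Theorem 3.2.** *For every sufficient predictor there is a canonical predictor with the same gaps $\delta_0,\delta_1$.*

*Proof.* Take an output with posterior $\rho$ and composition $f$. Write $f$ as a convex combination of two consecutive elements of $\{0,\alpha_0,\alpha_1,1\}$. By Lemma 2.3(i), the output splits into two outputs with these compositions, both with posterior $\rho$.

For a table of rank one, $b_y$ is a nonnegative multiple of $f-\alpha_y$. So $b_y$ does not take opposite signs on the two pieces, and the split preserves $\delta_y$.

After splitting every output, merge those with equal compositions. This preserves sufficiency. It also preserves $\delta_y$, by the same observation on signs. ∎

The construction uses only the original output and the group. If $Y$ has $c$ classes, the same proof gives $c+2$ outputs, with compositions $0$, $1$ and the values $\alpha_y$.

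### 3.2. A Linear Program in Four Variables

Composition $\alpha_1$ forces $t_{11}=t_{01}$ and $t_{10}=\theta t_{00}$. Composition $\alpha_0$ forces $t_{10}=t_{00}$ and $t_{01}=\theta t_{11}$. The rates of a canonical predictor are therefore determined by four numbers $T,U,x,z$:

| | $\mathtt 1$ | $\mathtt 0$ | $\bot_0$ | $\bot_1$ |
|---|---|---|---|---|
| $A=0,\ Y=1$ | $T$ | $\theta z$ | $1-T-\theta z$ | $0$ |
| $A=1,\ Y=1$ | $T$ | $z$ | $0$ | $1-T-z$ |
| $A=0,\ Y=0$ | $x$ | $U$ | $1-U-x$ | $0$ |
| $A=1,\ Y=0$ | $\theta x$ | $U$ | $0$ | $1-U-\theta x$ |

Conversely, any rates of this form satisfy (6). The groups share the true positive rate $T$ and the true negative rate $U$, with abstentions counted in the denominators. They also share PPV and FOR. They differ only in how the remaining cases are divided between errors and abstentions.

Let $Z^a$ be the ROC region of group $a$: the set of pairs (false positive rate, true positive rate) of randomized binary tests based on $S$. It is a convex polygon, symmetric about $(\frac12,\frac12)$, with at most two edges per score.

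We use the comparison theorem for dichotomies (Blackwell, 1953): for binary $Y$, one finite signal can be simulated from another, without access to $Y$, if and only if its ROC region is contained in that of the other. The ROC region of a signal is the convex hull of the subset sums of its outputs' rate vectors. For three outputs, by symmetry, it is enough to check two of these vectors and their sum. This proves the following.

**Theorem 3.3.** *The pairs $(\delta_0,\delta_1)$ attained by sufficient predictors with any number of outputs are exactly the pairs $(1-U-x,\ 1-T-z)$ such that*
$$\begin{aligned}(x,T),\ (U,\theta z),\ (x+U,\,T+\theta z)&\in Z^0,\\ (\theta x,T),\ (U,z),\ (\theta x+U,\,T+z)&\in Z^1.\end{aligned}\tag{7}$$
*In particular, they form a convex polygon, and minimizing $\Delta_{\rm sep}$ under sufficiency is a linear program with four variables and $O(m)$ constraints.*

Once the scores are sorted, this program can be solved in $O(m)$ arithmetic operations (Megiddo, 1984). A rule with the optimal rates is then obtained from the linear system (1).

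## 4. The Cost of Fewer Outputs

The canonical form also shows how much is lost by requiring a binary decision. The natural unit for the gaps is $\kappa:=1-1/\theta$. We call a binary classifier *nondegenerate* if it is nonconstant on each group. This is the class considered in the main analysis of Benger and Ligett (2026).

**Theorem 4.1.** *Let $R$ be sufficient, put $\varepsilon_y:=\delta_y(R)/\kappa$, and suppose that $\varepsilon_0+\varepsilon_1<1$. Then there is a nondegenerate sufficient binary classifier $B$ with*
$$\delta_y(B)=\frac{1-\varepsilon_y}{1-\varepsilon_0-\varepsilon_1+\kappa\varepsilon_0\varepsilon_1}\;\delta_y(R),\qquad y=0,1.\tag{8}$$
*In particular, $\Delta_{\rm sep}(B)\le\Delta_{\rm sep}(R)/(1-\varepsilon_0-\varepsilon_1)$.*

*This is sharp. For every law of $(A,Y)$ and all $\varepsilon_0,\varepsilon_1>0$ with $\varepsilon_0+\varepsilon_1<1$, there is a score $S$ with gaps $\kappa\varepsilon_y$ such that no nondegenerate sufficient binary classifier improves on either value in (8) for $R=S$.*

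The proof is in Appendix A. For fixed base rates, the binary optimum thus agrees with the unrestricted optimum to first order as the latter tends to zero. To show what happens at the threshold $\varepsilon_0+\varepsilon_1=1$, we first give a general lower bound.

**Proposition 4.2.** *Every sufficient predictor satisfies*
$$\Delta_{\rm sep}(R)\ \ge\ 2(\alpha_1-\alpha_0)\,\mathbb E\min\{\rho,1-\rho\}\ \ge\ 2(\alpha_1-\alpha_0)\,\mathbb E\min\{S,1-S\}.$$

*Proof.* By (3) and (4),
$$\Delta_{\rm sep}(R)=2\,\mathbb E\big[\rho(\alpha_1-f)_++(1-\rho)(f-\alpha_0)_+\big].\tag{9}$$
The two positive parts sum to at least $\alpha_1-\alpha_0$, which gives the first inequality. The second is Jensen's inequality. ∎

The identity of Elzayn and Goldin (2026) implies the weaker bound with $\rho(1-\rho)$ in place of $\min\{\rho,1-\rho\}$. The following instances attain our bound.

**Theorem 4.3.** *Whenever $\pi^0<\frac12<\pi^1$, there is a four-valued score $S$ for which:*

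*(a) $S$ attains the bound of Proposition 4.2, with $\delta_0(S)=\delta_1(S)=\kappa/2$;*

*(b) every sufficient predictor minimizing $\Delta_{\rm sep}$ has at least four outputs;*

*(c) every sufficient binary classifier is degenerate and has $\delta_0,\delta_1\ge\frac12$.*

The proof is in Appendix B. The binary optimum is worse by a factor of at least $1/\kappa$, which is unbounded as the base rates approach each other. For base rates $0.49$ and $0.51$, four outputs give gaps below $0.04$, while two outputs force gaps of at least $0.5$.

## 5. The Tradeoff Under Relaxed Sufficiency

We now allow both criteria to be violated. Expanding Definition 2.2 gives
$$\Delta_{\rm suf}(R)=\sum_r\tau(M^r),\qquad \tau(M):=\frac{2\,|\det M|}{|M|},\quad \tau(0):=0.$$
The function $\tau$ is homogeneous but neither convex nor concave. We will split along directions in which it is concave, until every table lies in one of a few cones on which it is convex.

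Write $\bar a=1-a$ and $\bar y=1-y$, and define the linear form
$$h_{a,y}(M):=P_{\bar ay}M_{a\bar y}-P_{ay}M_{\bar a\bar y}=-h_{\bar a,y}(M).$$
Call column $y$ *balanced* if $t_{0y}=t_{1y}$, and denote this common rate by $t$. In that case
$$t\,h_{a,y}(M)=M_{a\bar y}M_{\bar ay}-M_{ay}M_{\bar a\bar y}=|M_a|\,M_{\cdot y}-M_{ay}|M|,\tag{10}$$
which is $\pm\det M$. If in addition $M_a$ is a multiple of $v(s)$, with $v_y(s)>0$, then $|M_a|=P_{ay}t/v_y(s)$. Therefore
$$\frac{2t\,h_{a,y}(M)}{|M|}=2P_{ay}\left(\frac{P(Y=y)}{v_y(s)}\cdot\frac{t^2}{|M|}-t\right).\tag{11}$$
The right side is convex in $M$, and $\tau$ is its absolute value.

Let $\mathcal K$ consist of the following polyhedral cones of nonnegative tables:

- the four cones of tables of rank at most one with composition $0$, $\alpha_0$, $\alpha_1$ or $1$;
- for each group $a$, each score $s\in(0,1)$ of that group, and each $y$, the cone
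$$K_{a,s,y}:=\{M:\ b_y(M)=0,\ \ M_a\in\mathbb R_{\ge0}\,v(s),\ \ h_{a,y}(M)\ge0\}.$$

There are at most $2m+4$ cones. On the first four, $\tau$ vanishes. On the others, it equals the convex function (11).

To include accuracy, attach a decision $d(r)\in\{0,1\}$ to each output, and let $\ell(d,y)$ be any loss.

**Theorem 5.1.** *Any predictor and decision rule can be replaced by a predictor with one output for each pair $(K,d)\in\mathcal K\times\{0,1\}$, whose table lies in $K$ and whose decision is $d$. The replacement increases neither $\Delta_{\rm suf}$ nor $\Delta_{\rm sep}$, and preserves the joint law of $A$, $Y$ and the decision.*

*Consequently, the minimum of $\Delta_{\rm sep}$ over all predictors and decision rules with $\Delta_{\rm suf}\le\eta$ and expected loss at most $L$ is the value of*
$$\begin{aligned}\text{minimize}\quad&\sum_{K,d}\sigma(M^{K,d})\\
\text{subject to}\quad&\text{(1)},\qquad M^{K,d}\in K,\qquad \sum_{K,d}\tau(M^{K,d})\le\eta,\qquad \sum_{K,d,y}\ell(d,y)\,M^{K,d}_{\cdot y}\le L.\end{aligned}$$

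The proof is in Appendix C. The function $\sigma$ is convex and piecewise linear, and by (11) the only other nonlinear terms have the form $t^2/|M|$. So this is a second-order cone program with $O(m^2)$ variables, involving no discretization. Without a loss constraint, $2m+4$ outputs attain every point of the frontier. At $\eta=0$ the proof uses only the first four cones, so eight outputs attain the whole tradeoff between loss and separation under exact sufficiency.

## 6. Many Groups

We return to exact sufficiency, with $g$ arbitrary. A sufficient binary classifier may now fail to exist, but $S$ itself is always feasible. The two kinds of merging from Section 2 give two forms of the optimum.

**Theorem 6.1.** *The minimum of $\Delta_{\rm sep}$ over sufficient predictors is attained*

*(a) by a group-calibrated predictor with values in $\operatorname{supp}S$, which can be found by a linear program of size polynomial in $m$;*

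*(b) by a predictor with at most $g\,3^{g-1}$ outputs, regardless of $m$.*

*Proof.* (a) Suppose an output's posterior lies strictly between consecutive values $s<s'$ of $\operatorname{supp}S$. By Lemma 2.3(ii), it splits into outputs with posteriors $s,s'$ and unchanged composition. Since (3) is affine in $\rho$, the deviation is unchanged. Now merge outputs with equal posteriors.

For outputs indexed by their posteriors $r\in\operatorname{supp}S$, sufficiency is the linear condition $\sum_s\xi^r_{a,s}(s-r)=0$ for all $a,r$. Together with (1) and (2), this gives the linear program.

(b) Cut the simplex of compositions by the hyperplanes $f(a)=\alpha_y(a)$. On each cell, (3) is affine in $f$. Starting from an optimum, use Lemma 2.3(i) to split each output among the vertices of its cell, and merge outputs with equal compositions. At a vertex, at least $g-1$ coordinates satisfy $f(a)\in\{0,\alpha_0(a),\alpha_1(a)\}$. Hence there are at most $g\,3^{g-1}$ vertices. ∎

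The two-group case might suggest that two predictions and one abstention per group always suffice. Instead, the exponential dependence is necessary.

**Theorem 6.2.** *For every $g\ge4$ there is an instance with $g$ groups, each with base rate $\frac13$ or $\frac23$, in which every sufficient predictor minimizing $\Delta_{\rm sep}$ has at least $2^{g-3}$ outputs.*

The proof, in Appendix D, constructs a score whose compositions run through all vertices of a cube. A dual certificate built from iterated tent maps, as in the Takagi function, shows that pooling any two of these score values increases the deviation.

## 7. Conclusion

For two groups, everything that additional outputs can gain in separation under sufficiency is already gained by group-specific abstention. The gain can be arbitrarily large, and allowing it makes the optimization linear. The problem stays exactly solvable when sufficiency is relaxed or groups are added, although with many groups an optimal predictor may need very many outputs.

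Our arguments rely on total variation and on exactly known score distributions. Also, an abstention symbol reveals its recipient's group, which may be unacceptable in some applications. We leave three questions open: whether the relaxed frontier can require $\Omega(m)$ outputs, whether it has an exact convex description of polynomial size for more than two groups, and how many outputs are needed for approximate rather than exact optimality in Theorem 6.2.

## A. Proof of Theorem 4.1

**Construction.** By Theorem 3.2, we may assume that $R$ is canonical. Since $T+\theta z\le1$, we have $\delta_1=1-T-z\ge(\theta-1)z$. Hence $z\le\varepsilon_1/\theta$ and $1-T=\delta_1+z\le\varepsilon_1$. In the same way, $x\le\varepsilon_0/\theta$ and $1-U\le\varepsilon_0$.

By (7) and symmetry, $(x,T)\in Z^0$ and $(1-U,1-z)\in Z^1$. An ROC region is convex and contains the diagonal. So with a point $(u,w)$, it contains every $(u',w')$ with $u\le u'\le w'\le w$. It follows that
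$$(\varepsilon_0/\theta,\ 1-\varepsilon_1)\in Z^0,\qquad(\varepsilon_0,\ 1-\varepsilon_1/\theta)\in Z^1.$$

Put
$$D:=(1-\varepsilon_0)(1-\varepsilon_1)-\frac{\varepsilon_0\varepsilon_1}{\theta}=1-\varepsilon_0-\varepsilon_1+\kappa\varepsilon_0\varepsilon_1,\qquad \lambda:=\frac{1-\varepsilon_0-\varepsilon_1}{D}\in(0,1].$$
In group $a$, let $B$ use the test above with probability $\lambda$, and output $a$ otherwise. The rates of the output $B=1$ are
$$t_{00}=\lambda\varepsilon_0/\theta,\quad t_{01}=\lambda(1-\varepsilon_1),\quad t_{10}=1-\lambda(1-\varepsilon_0),\quad t_{11}=1-\lambda\varepsilon_1/\theta.$$
For each of the two outputs, (6) reduces to $\lambda D=1-\varepsilon_0-\varepsilon_1$, so $B$ is sufficient. It is nondegenerate because $t_{a1}>t_{a0}$ for both $a$. Finally,
$$\delta_y(B)=t_{1y}-t_{0y}=1-\lambda+\lambda\kappa\varepsilon_y=\frac{\kappa\varepsilon_y(1-\varepsilon_y)}{D},$$
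which is (8).

**Sharpness.** Let $\varepsilon_0,\varepsilon_1>0$ with $\varepsilon_0+\varepsilon_1\le1$. (The case of equality is used in Appendix B.) Generate a signal according to the table in Section 3.2, with
$$T=1-\varepsilon_1,\qquad U=1-\varepsilon_0,\qquad x=\varepsilon_0/\theta,\qquad z=\varepsilon_1/\theta,$$
and let $S$ be its posterior. The signals $\bot_0,\mathtt0,\mathtt1,\bot_1$ have posteriors $0,q^*,p^*,1$, where
$$\frac{q^*}{1-q^*}=\frac{\pi^0}{1-\pi^0}\cdot\frac{\varepsilon_1}{1-\varepsilon_0},\qquad \frac{p^*}{1-p^*}=\frac{\pi^1}{1-\pi^1}\cdot\frac{1-\varepsilon_1}{\varepsilon_0}.$$
Thus $q^*\le\pi^0<\pi^1\le p^*$ and $\delta_y(S)=\kappa\varepsilon_y$. Group 0 has scores $\{0,q^*,p^*\}$, and group 1 has scores $\{q^*,p^*,1\}$.

Consider a nondegenerate sufficient binary classifier with posteriors $q<p$. Both groups use both outputs, so $p\le p^*$ and $q\ge q^*$. Group $a$ receives the higher output with probability $(\pi^a-q)/(p-q)$. Bayes' rule then gives
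$$\delta_1=\frac{1/\pi^0-1/\pi^1}{1/q-1/p},\qquad \delta_0=\frac{1/(1-\pi^1)-1/(1-\pi^0)}{1/(1-p)-1/(1-q)}.$$
Both expressions decrease in $p$ and increase in $q$, so both are smallest at $(p^*,q^*)$. When $\varepsilon_0+\varepsilon_1<1$, these are exactly the posteriors of $B$. ∎

## B. Proof of Theorem 4.3

Take the instance of Appendix A with $\varepsilon_0=\varepsilon_1=\frac12$. Its scores are $0,\pi^0,\pi^1,1$, with compositions $0,\alpha_0,\alpha_1,1$.

**(a)** The gaps are $\kappa/2$ by construction. Since $\pi^0<\frac12<\pi^1$, the integrand of (9) equals $(\alpha_1-\alpha_0)\min\{S,1-S\}$ at each of the four scores.

**(b)** By (a), an optimal predictor attains equality in both inequalities of Proposition 4.2. Equality in the second means that no output mixes scores below $\frac12$ with scores above $\frac12$. Hence some output has $0<\rho<\frac12$, and another has $\frac12<\rho<1$.

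For these two outputs, the integrand of (9) is uniquely minimized at $f=\alpha_0$ and at $f=\alpha_1$, respectively. Equality in the first inequality forces these compositions.

The first of these outputs contributes negatively to $\mathbb E[\rho(f-\alpha_1)]=0$, so some output has $f>\alpha_1$. The second contributes positively to $\mathbb E[(1-\rho)(f-\alpha_0)]=0$, so some output has $f<\alpha_0$. This gives four distinct outputs.

**(c)** Each base rate is an average of the classifier's two posteriors, so these satisfy $q\le\pi^0<\pi^1\le p$.

Suppose group 0 uses the higher output. Its largest score is $\pi^1$, so $p=\pi^1$, and group 0 sends only that score to this output. Its rates there are at most $\frac12$. Group 1 has mean $\pi^1=p$, so it uses only the higher output. Both gaps are therefore at least $\frac12$.

Otherwise, group 0 uses only the lower output, and $q=\pi^0$. This is the smallest score of group 1, so group 1 can send only that score to the lower output, again with rates at most $\frac12$. The same bound follows. ∎

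## C. Proof of Theorem 5.1

We repeatedly use one operation. Write a table as $M=X+W$, where $X,W\ge0$ are nonzero and have disjoint supports. Choose finitely many linear forms, none vanishing at $M$. Let $C$ be the set of tables $\lambda X+\nu W$, with $\lambda,\nu\ge0$, at which each form either vanishes or has the same sign as at $M$.

Then $C$ is a planar convex cone with $M$ in its relative interior. So $M=M'+M''$, with $M'$ and $M''$ on its boundary rays. At each of these two pieces, either $\lambda=0$, or $\nu=0$, or a chosen form vanishes.

If neither $b_0$ nor $b_1$ changes sign on $C$, then $\sigma(M')+\sigma(M'')=\sigma(M)$. If $\tau$ is concave on $C$, then homogeneity gives $\tau(M')+\tau(M'')\le\tau(M)$. Both conditions hold in Steps 1–3 below. Every piece inherits the decision of the output it came from.

**Step 1: a nonsingular table with no balanced column.** Let $X$ and $W$ be its two rows, and choose the forms $b_0,b_1$. Then
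$$\tau(\lambda X+\nu W)=2\,|\det M|\,\frac{\lambda\nu}{\lambda|X|+\nu|W|}.$$
This is a multiple of a weighted harmonic mean, and hence concave. Lemma 2.3(i) permits the split. Each piece is singular or has a balanced column.

**Step 2: a nonsingular table with exactly one balanced column $y$.** Both entries of column $y$ are positive. By (10), we can choose $a$ so that $h_{a,y}(M)>0$, and then $M_{a\bar y}>0$. If the posterior of row $a$ is a score $s$ of group $a$, then $M\in K_{a,s,y}$ already.

Otherwise, this posterior lies strictly between consecutive scores $s<s'$ of group $a$. Let $W$ consist of the single entry $M_{a\bar y}$, and let $X=M-W$. Choose the forms
$$h_{a,y},\qquad b_{\bar y},\qquad M_{a1}-s|M_a|,\qquad s'|M_a|-M_{a1}.$$
On $C$, column $y$ stays balanced, and row $\bar a$ is only rescaled. Since $h_{\bar a,y}=-h_{a,y}\le0$ on $C$, identity (11) applied to row $\bar a$ shows that $\tau$ is the negative of a convex function there. Lemma 2.3 permits the split, by (i) for row $\bar a$ and (ii) for row $a$.

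A piece with $\lambda=0$ or $h_{a,y}=0$ is singular. If $\nu=0$, then $h_{a,y}\ge0$ forces $h_{a,y}=0$, so that piece is singular too. A nonsingular piece therefore either has both columns balanced, or has row $a$ at posterior $s$ or $s'$. In the latter case both entries of row $a$ are positive, and the piece lies in a cone of $\mathcal K$.

**Step 3: a nonsingular table with both columns balanced.** All entries are positive. Suppose the posterior of some row $a$ is a score $s$ of group $a$. By (10), $h_{a,0}(M)$ and $h_{a,1}(M)$ have opposite signs. Hence $M\in K_{a,s,y}$ for one value of $y$.

Otherwise, let $X$ and $W$ be the two columns. Choose the four forms that confine the posterior of each row between the neighboring scores of its group. Both columns stay balanced on $C$, and $\tau$ is concave by the formula in Step 1. Lemma 2.3(ii) permits the split. Each piece is singular or is covered by the preceding paragraph.

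**Step 4: singular tables.** Split these into the first four cones, as in the proof of Theorem 3.2. This preserves the sum of $\sigma$, and $\tau$ remains zero.

Every table now lies in a cone of $\mathcal K$. Assign each to one such cone, and merge outputs with the same cone and the same decision. On each cone, $\sigma$ and $\tau$ are convex and homogeneous, and hence subadditive. So neither deviation increases, and no decision has changed.

This proves the first claim. The second follows because, by (1), every feasible point of the program is itself a predictor with the stated deviations and loss. ∎

## D. Proof of Theorem 6.2

Let $n=g-3$. Call groups $0,\dots,n$ *high*, and groups $n+1,n+2$ *low*. Put
$$\gamma_0=\gamma_{n+1}=\gamma_{n+2}=\tfrac16,\qquad \gamma_a=\tfrac1{6n}\quad(1\le a\le n).$$
Let $P(Y=1)=\frac12$. Let $(\alpha_0(a),\alpha_1(a))$ equal $(\gamma_a,2\gamma_a)$ for high groups and $(2\gamma_a,\gamma_a)$ for low groups. Both $\alpha_0$ and $\alpha_1$ sum to one, and the base rates are $\frac23$ and $\frac13$.

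By (3) and (4), every sufficient predictor has $\Delta_{\rm sep}(R)=\mathbb E\,c(\rho,f)$, where $c(\rho,f):=\sum_ac_a(\rho,f(a))$ and
$$c_a(\rho,u):=\begin{cases}\rho(2\gamma_a-u)_++(1-\rho)(u-\gamma_a)_+&a\text{ high},\\ \rho(u-\gamma_a)_++(1-\rho)(2\gamma_a-u)_+&a\text{ low}.\end{cases}$$
Each $c_a(\rho,\cdot)$ is convex, with breakpoints $\gamma_a$ and $2\gamma_a$. Its successive slopes are $-\rho,\ 1-2\rho,\ 1-\rho$ for a high group, and $\rho-1,\ 2\rho-1,\ \rho$ for a low group.

**A lower bound on $c$.** On $J:=[\frac9{20},\frac{11}{20}]$, define
$$\Lambda_1(\rho):=20\rho-10,\qquad\Lambda_{a+1}:=2|\Lambda_a|-1.$$
By induction, $\Lambda_a$ maps each of $2^{a-1}$ equal subintervals of $J$ affinely onto $[-1,1]$, and vanishes exactly at their midpoints. The zeros of $\Lambda_1,\dots,\Lambda_n$ are therefore distinct, and they cut $J$ into $2^n$ equal intervals.

For a small $\omega\in(0,\frac14)$, put
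$$e_0:=0,\qquad e_a:=\omega^a\Lambda_a\quad(1\le a\le n),\qquad e_{n+1}:=-\tfrac14,\qquad e_{n+2}:=\tfrac14.$$
For $\rho\in J$ and $a\ge1$, let $f_\rho(a):=2\gamma_a$ if $e_a(\rho)>0$, and $f_\rho(a):=\gamma_a$ otherwise. Complete this to a probability vector by setting
$$f_\rho(0):=\tfrac12-\sum_{a=1}^nf_\rho(a)\in[\gamma_0,2\gamma_0].$$
Under $f_\rho$, the high groups together have mass $\frac12$, and so do the low groups. Substitution gives $c(\rho,f_\rho)=\frac13$.

For every $a$, the number $1-2\rho+e_a(\rho)$ is a subgradient of $c_a(\rho,\cdot)$ at $f_\rho(a)$. For high groups, this follows from the choice of $f_\rho$ and from $|e_a|\le\min\{\rho,1-\rho\}$. For low groups, it is the pair of conditions
$$\rho-1\le\tfrac34-2\rho\le2\rho-1,\qquad 2\rho-1\le\tfrac54-2\rho\le\rho,$$
both of which hold on $J$.

Sum the subgradient inequalities at a probability vector $f$. The common slope $1-2\rho$ cancels, and we obtain
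$$c(\rho,f)\ \ge\ \tfrac13+\sum_ae_a(\rho)\big(f(a)-f_\rho(a)\big)=\sum_af(a)\,\varphi_a(\rho),\tag{12}$$
with equality at $f=f_\rho$, where
$$\varphi_a:=\frac7{24}+e_a-\frac1{12n}\sum_{b=1}^n\big(3e_b+|e_b|\big).$$
Extend $\varphi_a$ continuously to $[0,1]$, affinely on each side of $J$, with $\varphi_a(0)=\varphi_a(1)=0$. Since $c$ is nonnegative and affine in $\rho$, the bound $c(\rho,f)\ge\sum_af(a)\varphi_a(\rho)$ holds for all $\rho\in[0,1]$.

**Concavity of $\varphi_a$.** Inside $J$, the slope of $\varphi_a$ can change only at a zero of some $\Lambda_b$ with $b\le n$. Near such a zero, the functions $e_j$ for $j\le b$ and $|e_j|$ for $j<b$ are affine. The term $-|e_b|/(12n)$ lowers the slope by a positive constant times $\omega^b$. All terms with indices $b<j\le n$ change it by $O_n(\omega^{b+1})$. So for small $\omega$, the slope of every $\varphi_a$ strictly decreases at each of these zeros.

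As $\omega\to0$, the values of $\varphi_a$ on $J$ tend to one of the positive constants $\frac7{24},\frac1{24},\frac{13}{24}$, and its slopes on $J$ tend to zero. The slope therefore also decreases at both ends of $J$. Fix $\omega$ small enough for all these statements. Then every $\varphi_a$ is concave on $[0,1]$.

**The score.** Let $s_1,\dots,s_{2^n}$ be the midpoints of the $2^n$ intervals. Set
$$P(S=s_j,A=a,Y=y):=2^{-n-2}f_{s_j}(a)\,v_y(s_j).$$
Since $f_{s_j}(a)\le2\alpha_y(a)$ and $v_y(s_j)<1$, the total assigned to $(a,y)$ is less than $P_{ay}=\alpha_y(a)/2$. Assign the remainder to the score $S=y$. The resulting score is group-calibrated, and hence sufficient.

At each $s_j$, we have $f(a)\le\alpha_1(a)$ for high groups and $f(a)\ge\alpha_1(a)$ for low groups. By the first identity in (4), the reverse inequalities hold at $S=1$, so $c$ vanishes there. The second identity in (4) shows likewise that $c$ vanishes at $S=0$. Together with equality in (12) at each $s_j$, this gives
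$$\Delta_{\rm sep}(S)=\mathbb E\,\varphi_A(S).$$

**Counting outputs.** For any sufficient $R$, the bound (12), concavity and $\mathbb E[S\mid R,A]=\rho$ give
$$\Delta_{\rm sep}(R)\ \ge\ \mathbb E\,\varphi_A(\rho)\ \ge\ \mathbb E\,\varphi_A(S)=\Delta_{\rm sep}(S).$$
If $R$ is optimal, Jensen's inequality must be tight. So, conditional on $A=0$ and any output, $S$ lies in an interval on which $\varphi_0$ is affine. No such interval contains two of the points $s_j$, and each $s_j$ has positive probability in group 0. Hence $R$ has at least $2^n=2^{g-3}$ outputs. ∎
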